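\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}[section]
\newenvironment{dem}{\noindent{\bf Proof:}}{\hspace*{\fill}$\Box$\medskip}

\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fz}{\mathfrak{z}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\inner}{\operatorname{int}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\XC}{\mathcal{X}}
\newcommand{\AC}{\mathcal{A}}
\newcommand{\PC}{\mathcal{P}}
\newcommand{\KC}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}

\title{A Second-Order Hautus Test for Affine Control Systems and Controllability on Two-Step Nilpotent Lie Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

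\begin{abstract}
We give a second-order Hautus test for affine control systems on Lie groups whose drift vanishes at the identity and whose control range is a neighborhood of zero. The test is a condition on explicit rational matrices. It holds if and only if the system is locally controllable, in some time, with square-root cost. Suppose moreover that the group is simply connected and two-step nilpotent, and that the derivations multiplying the controls are inner, as they are for every linear system. Then the test characterizes local controllability. Together with the condition that the drift has imaginary spectrum, it characterizes controllability with bounded controls. For unrestricted controls we settle the case of a one-dimensional derived algebra, which includes all Heisenberg groups. Step two is sharp: on a fixed three-step nilpotent group, controllability of linear systems with a fixed bounded control range is undecidable.
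\end{abstract}

\section{Introduction}

Throughout, $G$ is a connected Lie group with identity $e$ and Lie algebra $\fg$. Recall that a {\it linear} vector field is one whose flow consists of automorphisms of $G$. We consider the affine systems
\begin{equation}\label{sigma}
\Sigma\colon\ \frac{dg}{dt}=\XC(g)+\sum_{j=1}^m u_j(\XC_j+Y_j)(g),
\end{equation}
where $\XC,\XC_j$ are linear vector fields with derivations $D,D_j$, and the $Y_j$ are right invariant. Controls are measurable and locally bounded, with values in a set $U\subset\R^m$ such that $0\in\inner U$. These are the affine systems whose drift vanishes at $e$. When all $\XC_j$ are zero, $\Sigma$ is a {\it linear system}. We write $\AC_t$ for the set reachable from $e$ at time $t$, and $\AC=\bigcup_{t>0}\AC_t$.

Several controllability theorems in this subject assume that $e$ is an interior point of $\AC$ or of some $\AC_t$. Oliveira, Santana and Stelmastchuk \cite[Corollary 3.4]{OSS} use this assumption for affine systems with commuting inner derivations. Ayala, Da Silva and Ferreira \cite{ADF} use it on compact and solvable groups. Da Silva \cite{DaSilva} proved that a linear system with bounded controls on a nilpotent group is controllable exactly when $\AC$ is open and $D$ has imaginary spectrum. The usual way to verify the assumption is the ad-rank condition of Ayala and Tirao \cite{AT}, that is, Kalman's condition for the linearization. It is far from necessary: with one input it fails whenever $\dim\ker D\geq2$. On Heisenberg groups, Dath and Jouan \cite{DJ} found a quadratic obstruction to controllability and proved a converse under additional hypotheses.

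Our first aim is a test that applies when the ad-rank condition fails. To each uncontrollable mode of the linearization, in the sense of Hautus \cite{Hautus}, we attach a rational $m\times m$ matrix. Our {\it frequency condition} asks that these matrices be nonzero and, for real modes, not semidefinite along a certain vertical line. Theorem \ref{local} shows, on every Lie group, that this is equivalent to local controllability with square-root cost.

Our main result concerns simply connected two-step nilpotent groups, with $D_1,\ldots,D_m$ inner and $D$ arbitrary. There the frequency condition is equivalent to $e\in\inner\AC$ (Theorem \ref{exact}). For bounded $U$, the system is controllable if and only if the condition holds and $D$ has imaginary spectrum (Theorem \ref{global}). No genericity is assumed, the number of inputs is arbitrary, and the criterion can be checked by an algorithm. For $U=\R^m$ we obtain a criterion under a spectral hypothesis (Theorem \ref{global}), and another for every $D$ when $\dim[\fg,\fg]=1$ (Theorem \ref{heis}). The remaining two-step systems with $U=\R^m$ are not decided here.

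Lastly, we prove that no such criterion exists one step further. Theorem \ref{undec} gives a three-step nilpotent group on which controllability of linear systems with bounded controls is neither decidable nor semialgebraic.

Some of our tools are classical. Frequency inequalities for quadratic functionals come from linear-quadratic theory \cite{Willems} and from the $\pi$-test of periodic control \cite{BFG}. Quadratic terms were used for controllability by Brockett \cite{Brockett}. Second-order expansions combined with time translations appear in \cite[Chapter 8]{Coron} and \cite{CC}, and the eigenvector argument for positive controls goes back to Brammer \cite{Brammer}. For quadratic conditions in small time, which is a different question, see \cite{BM,BP}. Sontag \cite{Sontag} showed that controllability is NP-hard for a class of polynomial systems. Our reduction is in the spirit of the undecidability results for matrix products \cite{BT} and for switched linear systems \cite{Switched}.

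The sections follow this order. In Section 2 we introduce the test, in Section 3 we treat two-step groups, and in Section 4 we construct the three-step systems.

\section{Local Controllability of Affine Systems on Lie Groups}

In this section we define the frequency condition and determine what it means on an arbitrary Lie group.

We normalize the bracket by $\exp a\exp b=\exp(a+b+\frac12[a,b]+\cdots)$, and $D$ by the requirement that the flow of $\XC$ be $\exp\xi\mapsto\exp(e^{tD}\xi)$. The same applies to $D_j$. Put
\[
Bu=\sum_j u_jY_j,\qquad N_j=D_j+\tfrac12\ad Y_j,\qquad N(u)=\sum_j u_jN_j .
\]
In the coordinates $g=\exp\xi$ near $e$, system \eqref{sigma} reads
\begin{equation}\label{coord}
\dot\xi=D\xi+Bu+N(u)\xi+O(|u|\,|\xi|^2).
\end{equation}
Let $V$ be the span of the vectors $D^kY_j$, $k\geq0$. It is the reachable space of the linearization $\dot x=Dx+Bu$ at any positive time.

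A {\it mode} is a nonzero complex covector $\zeta$ on $\fg$ such that
\[
\zeta D=\lambda\zeta,\qquad \zeta Y_1=\cdots=\zeta Y_m=0
\]
for some $\lambda\in\mathbb C$. If $\lambda$ is real, we require $\zeta$ to be real and call the mode {\it real}. The modes are thus eigencovectors of $D$ on $\fg/V$, and the ad-rank condition says that there are none. To a mode we attach the rational matrices
\[
H_\zeta(s)_{jk}=\zeta N_j(s-D)^{-1}Y_k,\qquad
\Pi_\zeta(s)=H_\zeta(s)+H_\zeta(\lambda-s)^{\top}.
\]
We evaluate $\Pi_\zeta$ only where neither $s$ nor $\lambda-s$ is an eigenvalue of $D$. For a real mode and $\omega\in\R$, the matrix $\Pi_\zeta(\lambda/2+i\omega)$ is Hermitian. A mode is called {\it obstructive} in the following two cases:
\begin{itemize}
\item[(a)] it is real and $\Pi_\zeta(\lambda/2+i\omega)$ is positive semidefinite for all $\omega$;
\item[(b)] it is not real and $\Pi_\zeta$ is identically zero.
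\end{itemize}
We say that $\Sigma$ satisfies the {\it frequency condition} if it has no obstructive mode.

Reversing time changes the signs of $D$, $B$, $N$ and $\lambda$, and replaces $\Pi_\zeta(s)$ by $\Pi_{-\zeta}(-s)$. Hence it preserves the frequency condition. Under the commutation hypothesis of \cite{OSS}, and in particular for linear systems, the matrix has a simple form.

\begin{proposition}\label{formula}
If $D$ commutes with $D_1,\ldots,D_m$, then
\[
\Pi_\zeta(s)_{jk}=\zeta[Y_j,(s-D)^{-1}Y_k]+\frac{\zeta D_jY_k}{s-\lambda}-\frac{\zeta D_kY_j}{s}.
\]
\end{proposition}
\begin{dem}
Since $D$ is a derivation, $\zeta[(\lambda-s-D)a,b]=\zeta[(s-D)b,a]$. Take $a=(\lambda-s-D)^{-1}Y_j$ and $b=(s-D)^{-1}Y_k$. Then $\zeta[Y_j,b]=\zeta[Y_k,a]$, so the two bracket terms of $\Pi_\zeta(s)_{jk}$ add up to $\zeta[Y_j,b]$. The other terms follow from $\zeta D_j(s-D)^{-1}=\zeta D_j/(s-\lambda)$.
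\end{dem}

We now interpret $\Pi_\zeta$ in terms of controls. Let $u\colon\R\to\R^m$ be bounded with compact support, and let $x$ be the solution of $\dot x=Dx+Bu$ that vanishes near $-\infty$. Define
\[
b(u)=\int_\R e^{-tD}N(u(t))x(t)\,dt,\qquad
Q_\zeta(u)=\zeta b(u)=\int_\R e^{-\lambda t}\zeta N(u)x\,dt .
\]
We call $u$ a {\it loop} if $x$ has compact support. If a loop is supported in an interval, then so is $x$. Delaying $u$ by $\tau$ replaces $b(u)$ by $e^{-\tau D}b(u)$.

\begin{proposition}\label{freq}
Let $\zeta$ be a mode.
\begin{itemize}
\item[(i)] Suppose that $\zeta$ is obstructive and that all the functions $N_jx$ have compact support. Then $Q_\zeta(u)\geq0$ if $\zeta$ is real, and $Q_\zeta(u)=0$ otherwise.
\item[(ii)] Suppose that $\zeta$ is not obstructive. Then there is a loop $u$ with $Q_\zeta(u)<0$ if $\zeta$ is real, and with $Q_\zeta(u)\neq0$ otherwise.
\end{itemize}
\end{proposition}
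\begin{dem}
(i) Put $f_j=\zeta N_jx$. The Laplace transforms $\hat u(s)=\int_\R e^{-st}u\,dt$ and $\hat f(s)$ are entire. The identity $\hat f=H_\zeta\hat u$ holds for large $\operatorname{Re}s$, hence everywhere off the spectrum of $D$. Apply Parseval's formula to $e^{-\lambda t/2}u$ and $e^{-\lambda t/2}f$, and symmetrize under $\omega\mapsto-\omega$. This gives
\[
Q_\zeta(u)=\frac1{4\pi}\int_\R\hat u(\lambda-s)^{\top}\Pi_\zeta(s)\hat u(s)\,d\omega,\qquad s=\frac\lambda2+i\omega .
\]
For real $\lambda$ the vector $\hat u(\lambda-s)$ is the conjugate of $\hat u(s)$. Both assertions follow.

(ii) Let $\chi(s)=\det(s-D)$, and let $R(s)=\chi(s)(s-D)^{-1}$, a matrix polynomial. For $v\in C_c^\infty(\R,\mathbb C^m)$, the function $u=\chi(d/dt)v$ is a complex loop with $x=R(d/dt)Bv$. Its real and imaginary parts are loops. On complex loops consider the symmetric bilinear form
\[
\beta(u',u)=\int_\R e^{-\lambda t}\zeta\big(N(u')x+N(u)x'\big)\,dt .
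\]
Fix a real $\rho\in C_c^\infty(\R)$ with $\int\rho^2=1$ and vectors $w,w'\in\mathbb C^m$. Take
\[
v=e^{st}\rho(t/T)w,\qquad v'=e^{(\lambda-s)t}\rho(t/T)w'.
\]
Each derivative falling on $\rho(t/T)$ produces a factor $1/T$. Therefore
\[
\lim_{T\to\infty}T^{-1}\beta(u',u)=\chi(s)\chi(\lambda-s)\,w'^{\top}\Pi_\zeta(s)w .
\]
If $Q_\zeta$ vanishes on all loops, then $\beta=0$ by polarization, so $\Pi_\zeta\equiv0$. Suppose now that $\zeta$ is real and $Q_\zeta\geq0$ on all loops. Choose $s=\lambda/2+i\omega$ and $w'=\bar w$. Then $u'=\bar u$ and
\[
\beta(\bar u,u)=2Q_\zeta(\operatorname{Re}u)+2Q_\zeta(\operatorname{Im}u)\geq0,
\]
so $\Pi_\zeta(s)$ is positive semidefinite. In either case $\zeta$ would be obstructive.
\end{dem}

The next step is to pass from single modes to all directions at once.

\begin{proposition}\label{span}
Assume the frequency condition. Then there are $T>0$ and finitely many loops $w_k$, supported in nonoverlapping subintervals of $[0,T]$, such that $\fg=V+\sum_k\R_{\geq0}\,b(w_k)$.
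\end{proposition}
\begin{dem}
Let $C$ be the map induced by $D$ on $W=\fg/V$. We may assume $W\neq0$. The unit spheres of the eigenspaces are compact. Hence Proposition \ref{freq} gives loops $u^0,\ldots,u^{r-1}$ such that every real mode is negative on some $b(u^l)$, and every other mode is nonzero on some $b(u^l)$. Delays preserve this property, so we may suppose that all $u^l$ are supported in $[0,\tau]$. We enlarge $\tau$ so that $\mu\mapsto e^{-r\tau\mu}$ is injective on the spectrum of $C$. By Hermite interpolation, $C$ is then a polynomial in $M=e^{-r\tau C}$.

For $k\geq0$, let $w_k$ be the loop $u^{k\bmod r}$ delayed by $k\tau$, and let $c_k$ be the class of $b(w_k)$ in $W$. Since $Mc_k=c_{k+r}$, the closed convex cone
\[
\KC=\{\zeta\in W^*\colon\zeta c_k\geq0\mbox{ for all }k\geq0\}
\]
is invariant under $\zeta\mapsto\zeta M$. We claim that $\KC=\{0\}$.

The subspace $\KC\cap(-\KC)$ is invariant under $M$, hence under $C$. If it were nonzero, it or its complexification would contain a mode vanishing on all $b(u^l)$. Thus $\KC$ is pointed. If $\KC\neq\{0\}$, the Perron--Frobenius theorem for pointed cones gives an eigencovector of $M$ in $\KC$. This is a real mode which is nonnegative on all $b(u^l)$, again a contradiction.

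The convex cone generated by the $c_k$ is therefore dense in $W$, and so equals $W$. Finitely many $c_k$ suffice to generate a basis of $W$ and its negatives.
\end{dem}

\begin{theorem}\label{local}
For system \eqref{sigma} on a connected Lie group, the following are equivalent:
\begin{itemize}
\item[(i)] the frequency condition holds;
\item[(ii)] there are $T,c>0$ such that, for every small $\xi\in\fg$, some control with $\|u\|_\infty\leq c|\xi|^{1/2}$ steers $e$ to $\exp\xi$ in time $T$.
\end{itemize}
In particular, the frequency condition implies $e\in\inner\AC_T$, with $T$ independent of $U$.
\end{theorem}
\begin{dem}
Let $u=\varepsilon w+\varepsilon^2v$, where $w,v$ range over a bounded subset of $L^\infty([0,T],\R^m)$. By \eqref{coord} and Gronwall's inequality, the solution from $0$ is
\begin{equation}\label{expansion}
\xi=\varepsilon x+\varepsilon^2y+O(\varepsilon^3)
\end{equation}
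uniformly, where $\dot x=Dx+Bw$, $\dot y=Dy+N(w)x+Bv$ and $x(0)=y(0)=0$.

Assume (i), and take $T$ and $w_k$ from Proposition \ref{span}. For $\eta\in\fg$ we can write
\[
e^{-TD}\eta=\sum_k s_k(\eta)\,b(w_k)+\int_0^Te^{-tD}Bv_\eta(t)\,dt,\qquad s_k(\eta)\geq0,
\]
with $s_k(\eta)$ and $v_\eta\in L^\infty$ continuous in $\eta$. Indeed, do this for the vectors of a basis and their negatives, and use the positive and negative parts of the coordinates of $\eta$. Choose $w=\sum_k\sqrt{s_k(\eta)}\,w_k$ and $v=v_\eta$. The loops do not overlap, so $x(T)=0$ and $y(T)=\eta$.

For small $\varepsilon$, the continuous map $\eta\mapsto\varepsilon^{-2}\xi(T)$ is thus within $1/2$ of the identity on the unit ball. By Brouwer's theorem its image contains the ball of radius $1/2$. Since $\|u\|_\infty=O(\varepsilon)$, this proves (ii).

Now assume (ii), and let $\zeta$ be an obstructive mode. Given a unit vector $\eta$, steer $0$ to $\varepsilon^2\eta$ with $u=\varepsilon w$, where $\|w\|_\infty\leq c$. By \eqref{expansion}, the vector $x(T)\in V$ is $O(\varepsilon)$. So $w$ differs by $O(\varepsilon)$ from a loop $w'$ supported in $[0,T]$. As $\zeta$ vanishes on $V$,
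\[
\zeta\eta=\zeta y(T)+O(\varepsilon)=e^{\lambda T}Q_\zeta(w')+O(\varepsilon).
\]
Let $\varepsilon\to0$ and apply Proposition \ref{freq}. We get either $\zeta\eta\geq0$ for all $\eta$, or $\zeta\eta=0$ for all $\eta$. Both contradict $\zeta\neq0$.
\end{dem}

\begin{example}
No single-input linear system on $Sl(3,\R)$ satisfies the ad-rank condition, because $\dim\ker D\geq2$. Let $D=\ad\diag(0,1,3)$, and let $Y_1$ have diagonal $(1,0,-1)$ and all other entries equal to $1$. The only modes are the real multiples of $\zeta(\xi)=\xi_{11}-2\xi_{22}+\xi_{33}$, with $\lambda=0$. Proposition \ref{formula} gives
\[
\Pi_\zeta(i\omega)=-\frac{6}{\omega^2+1}+\frac{12}{\omega^2+4}
=\frac{6(\omega^2-2)}{(\omega^2+1)(\omega^2+4)} .
\]
This function changes sign, so $e\in\inner\AC_T$ for some $T$.
\end{example}

\section{Two-Step Nilpotent Case}

In this section we show that the test is exact under the following standing assumptions: {\it $G$ is simply connected, $\fz=[\fg,\fg]$ is central, and $D_1,\ldots,D_m$ are inner.} Abelian groups are allowed, and nothing is assumed about $D$.

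We identify $G$ with $\fg$ by the exponential map. Equation \eqref{coord} then holds globally and without remainder, and
\[
N_j\fg\subset\fz,\qquad N_j\fz=0 .
\]
Consequently, the solution $\phi_t(\xi,u)$ starting at $\xi$ satisfies
\begin{equation}\label{sol}
\phi_t(0,u)=x(t)+y(t),\qquad y(t)=\int_0^te^{(t-\tau)D}N(u)x\,d\tau\in\fz,
\end{equation}
where $x(t)\in V$ is the solution of the linearization from $0$. Moreover,
\begin{equation}\label{shift}
\phi_t(z,u)=\phi_t(0,u)+e^{tD}z\qquad\mbox{if }z\in\fa,
\end{equation}
for any $D$-invariant subspace $\fa$ on which all $N_j$ vanish.

\begin{theorem}\label{exact}
Under the standing assumptions, the following are equivalent:
\begin{itemize}
\item[(i)] the frequency condition holds;
\item[(ii)] $e\in\inner\AC_T$ for some $T>0$;
\item[(iii)] $e\in\inner\AC$.
\end{itemize}
\end{theorem}
\begin{dem}
By Theorem \ref{local}, only (iii)$\Rightarrow$(i) needs proof. Let $\zeta$ be an obstructive mode. Suppose that $\phi_T(0,u)\in\fz$, and extend $u$ by zero outside $[0,T]$. By \eqref{sol} we have $x(T)\in\fz$, so $x(t)\in\fz$ for $t\geq T$. The functions $N_jx$ thus have compact support, although $u$ need not be a loop. Also $\zeta\phi_T(0,u)=e^{\lambda T}Q_\zeta(u)$.

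By Proposition \ref{freq}, $\zeta$ is nonnegative or identically zero on $\AC\cap\fz$. This set is a neighborhood of $0$ in $\fz$, so $\zeta$ vanishes on $\fz$. Then $\zeta$ vanishes on $V+\fz$, which contains $\AC$. This contradicts (iii).
\end{dem}

To obtain global results we use an argument close to that of \cite{DaSilva}.

\begin{proposition}\label{lift}
Let $\fa$ be a $D$-invariant subspace on which all $N_j$ vanish and $D$ has imaginary spectrum. If $e\in\inner\AC_T$, then $\AC+\fa=\AC$.
\end{proposition}
\begin{dem}
Let $K\subset\AC_T$ be a ball of $\fa$ centered at $0$. By \eqref{shift}, $\AC$ contains the increasing convex sets $K+e^{TD}K+\cdots+e^{nTD}K$. The eigenvalues of $e^{TD}$ on $\fa$ have modulus one. Hence, for $0\neq\eta\in\fa^*$, the sequence $\eta e^{nTD}$ does not tend to zero, and $\eta$ is unbounded above on the union of these sets. The union is convex, so it equals $\fa$. Finally, for $z\in\fa$ we have $\phi_t(0,u)+z=\phi_t(e^{-tD}z,u)\in\AC$.
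\end{dem}

We can now state the main result.

\begin{theorem}\label{global}
Under the standing assumptions, the following hold.
\begin{itemize}
\item[(i)] Let $U$ be bounded. Then $\Sigma$ is controllable if and only if the frequency condition holds and every eigenvalue of $D$ has zero real part.
\item[(ii)] Let $U=\R^m$, and suppose that every eigenvalue of $D$ on $V\cap\fz$ has zero real part (for instance, $V\cap\fz=0$). Then $\Sigma$ is controllable if and only if the frequency condition holds.
\end{itemize}
\end{theorem}
\begin{dem}
The frequency condition is necessary by Theorem \ref{exact}. Let $U$ be bounded, and let $\eta$ be an eigencovector of $D$ on $\fg/\fz$ with eigenvalue $\mu$. The function $w=\eta\xi$ satisfies $\dot w=\mu w+\eta Bu$. If $\operatorname{Re}\mu\neq0$, then $w$ is bounded on the set reachable from $e$, either for $\Sigma$ or for its time reversal. So controllability forces imaginary spectrum on $\fg/\fz$. The bracket is a $D$-equivariant surjection $\bigwedge^2(\fg/\fz)\to\fz$, so the spectrum on $\fz$ is then imaginary too.

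For sufficiency it is enough to prove $\AC=G$, since all hypotheses are preserved by time reversal. By Theorem \ref{exact}, $e\in\inner\AC_T$ for some $T$, and this property passes to quotients.

In case (i), Proposition \ref{lift} gives $\AC+\fz=\AC$. Apply it again to the induced system on the abelian group $\fg/\fz$, with $\fa=\fg/\fz$. We find that $\AC$ projects onto $\fg/\fz$. Hence $\AC=\fg$.

In case (ii), Proposition \ref{lift} allows us to pass to the quotient by $V\cap\fz$. So assume $V\cap\fz=0$. Then $\fg=V\oplus\fz$, because $\AC\subset V+\fz$ has interior points. Multiplying a control by $c>0$ replaces the endpoint $x+y$ in \eqref{sol} by $cx+c^2y$. A neighborhood of $0$ invariant under these dilations is all of $\fg$.
\end{dem}

\begin{corollary}\label{decide}
Under the standing assumptions and for bounded $U$, controllability does not depend on $U$. It is a semialgebraic condition on the structure constants, the derivations and the vectors $Y_j$, and it is decidable when these data are rational.
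\end{corollary}
\begin{dem}
After separating real and imaginary parts, the criterion of Theorem \ref{global}(i) is a first-order formula over the ordered field $\R$ which does not involve $U$. Apply the Tarski--Seidenberg theorem.
\end{dem}

When $\dim\fz=1$ we can treat unrestricted controls for every $D$. Write $\xi=(x,z)$, with $x$ in a complement of $\fz$ and $z\in\R$. The system becomes
\[
\dot x=\bar Dx+\bar Bu,\qquad \dot z=\lambda z+f(x,u),
\]
where $f$ is a polynomial of degree at most two. We show that, apart from Kalman's condition, the only obstructions are quadratic ones of the kind introduced in \cite{DJ}. Below, $\dot L$ denotes the derivative of $L$ along the system.

\begin{theorem}\label{heis}
Under the standing assumptions, let $\dim\fz=1$ and $U=\R^m$. Then $\Sigma$ is controllable if and only if $(\bar D,\bar B)$ satisfies Kalman's condition and there is no polynomial $L=\pm z+p(x)$, with $\deg p\leq2$, such that $\dot L-\lambda L\geq0$ for all $(x,u)$.
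\end{theorem}
\begin{dem}
Note that $\dot L-\lambda L$ does not depend on $z$. If such an $L$ exists, then $\{L\geq0\}$ is a proper forward invariant set. Kalman's condition is clearly necessary.

Assume Kalman's condition, and suppose that $\Sigma$ is not controllable. If $L$ works for the time reversal, then $-L$ works for $\Sigma$. So we may suppose that $\AC\neq G$. Regard the controls as compactly supported functions on $(-\infty,0]$, with the state at rest at $e$ in the distant past. They form a vector space on which the final value of $x$ is linear and onto, and the final value of $z$ has degree at most two. Hence each fiber of $\AC$ over a point $x$ is a nonempty interval.

Changing the sign of $z$ if needed, the fiber over some $x_0$ is bounded below. A control steering $x$ to $x_0$ maps the fiber over $x$ into the fiber over $x_0$ by an increasing affine map. So the infimum $v(x)$ of every fiber is finite.

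Restrict the controls to a finite-dimensional subspace on which $x$ is onto. The corresponding infimum is finite, and completing squares shows that it is a polynomial of degree at most two in $x$. The function $v$ is the pointwise limit of this decreasing net of polynomials, so it is itself such a polynomial.

Put $L=z-v(x)$. The closure of $\AC$ is forward invariant, contains $\{L=0\}$ and is contained in $\{L\geq0\}$. Thus $\dot L\geq0$ on $\{L=0\}$, which means that $\dot L-\lambda L\geq0$ everywhere.
\end{dem}

For each sign, the condition on $L$ is a linear matrix inequality in the coefficients of $p$. We close the section with two examples.

\begin{example}
Let $\fg$ have basis $e_0,\ldots,e_5,Z$, with $Z$ central and $[e_a,e_b]=(-1)^a\mu_{a+b}Z$. Here $\mu_1=\mu_5=1$, $\mu_3=\kappa$, and the other $\mu_l$ are zero. This is the Heisenberg algebra of dimension seven. Consider the linear system with $Y_1=e_0$, $De_a=e_{a+1}$ for $a<5$, and $De_5=DZ=0$. The modes are the multiples of the coordinate $\zeta$ along $Z$, and
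\[
\Pi_\zeta(i\omega)=-\frac{\omega^4-\kappa\omega^2+1}{\omega^6}.
\]
For every $U$, the system is controllable if and only if $\kappa>2$. The sign is the same at high and at low frequencies, so only the intermediate frequencies reveal controllability.
\end{example}

\begin{example}
The spectral hypothesis in Theorem \ref{global}(ii) cannot be dropped. On the Heisenberg algebra $[e_1,e_2]=e_3$, take the linear system with $D=\diag(1,2,3)$ and $Y_1=e_1+e_2+e_3$. There are no modes. However, $L=-z+x_1+\frac12x_1(x_2-x_1)-\frac23$ satisfies $\dot L-3L=\frac12(x_1-2)^2$, so the system is not controllable.
\end{example}

\section{Three-Step Nilpotent Case}

In this section we show that Corollary \ref{decide} fails in step three. We first express an integral inequality as a controllability problem, using Theorem \ref{global}. Then we encode Diophantine equations in that inequality.

Let $E=\R^n\times\R^n$, and let $\PC=\PC_0\oplus\PC_1\oplus\PC_2$ be the space of polynomials of degree at most two on $E$, graded by degree. Let $G_n=\PC\times E$ with the product
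\[
(P,x)(P',x')=\big(P+P'(\cdot-x),\,x+x'\big).
\]
In its Lie algebra, $\PC$ and $E$ are abelian and $[P,x]=\partial_xP$. So $G_n$ is simply connected and three-step nilpotent.

Fix quadratic forms $q_1,\ldots,q_r\in\PC_2$ such that {\it their differences span $\PC_2$ and one of them is positive definite}. We use the same letters for their polar forms. Let $\bar q$ be their average, and put
\[
q_u=\bar q+\sum_{j=1}^{r-1}u_j(q_j-q_r).
\]
We let $u$ range over the simplex $\Delta=\{u_j\geq-1/r,\ \sum u_j\leq1/r\}$, so that $q_u$ ranges over the convex hull of the $q_j$. Define $A(a,a')=(a',0)$ on $E$, and $B_0v=(0,v)$ for $v\in\R^n$. Consider the system
\begin{equation}\label{jet}
\dot x=Ax+B_0v,\qquad
\dot P(w)=-dP_w(Aw+B_0v)+q_u(w)-\bar q(w-x),
\end{equation}
with $(u,v)\in U=\Delta\times[-1,1]^n$.

This is a linear system on $G_n$. Its control fields are the right invariant fields given by $q_j-q_r$ and by the columns of $B_0$. Its drift is the sum of the generators of two flows of automorphisms, namely $(P,x)\mapsto(P\circ e^{-tA},e^{tA}x)$ and conjugation by $(t\bar q,0)$. The derivation $D$ preserves $\PC$, acts there by $(DP)(w)=-dP_w(Aw)$, and induces $A$ on the quotient $E$. Hence $D$ is nilpotent.

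On the Sobolev space $H^1(\R,\R^n)$ define the continuous functional
\[
J(\gamma)=\int_\R\min_jq_j(\gamma,\dot\gamma)\,dt ,
\]
where $(\gamma,\dot\gamma)$ is regarded as a point of $E$.

\begin{proposition}\label{reduction}
System \eqref{jet} is controllable if and only if $J$ takes a negative value. If $J\geq0$, then $e\notin\inner\AC$.
\end{proposition}
\begin{dem}
Take a trajectory from $e$ with $x(T)=0$. Then $x=(\gamma,\dot\gamma)$ with $\ddot\gamma=v$. For $w\in E$ put $w_t=w+(t-T)Aw$. Differentiating $P_t(x(t)+w_t)$ and integrating, we get
\[
P_T(w)=\int_0^T\big(q_u(x+w_t)-\bar q(w_t)\big)\,dt .
\]
The homogeneous parts of $P_T$ are therefore
\begin{equation}\label{parts}
\begin{gathered}
P^{(0)}=\int_0^Tq_u(x)\,dt,\qquad P^{(1)}(w)=2\int_0^Tq_u(x,w_t)\,dt,\\
P^{(2)}(w)=\int_0^T(q_u-\bar q)(w_t)\,dt .
\end{gathered}
\end{equation}
If $J\geq0$, then $P^{(0)}\geq0$. So $\AC$ contains no negative constant of $\PC_0$, and $e\notin\inner\AC$.

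For the converse, we first show that the system induced on the two-step group $G_n/\PC_0$ is controllable. Its modes are real, with $\lambda=0$. A mode $\zeta$ vanishes on $\PC_2$. It cannot vanish on $\PC_1$ as well, because $(A,B_0)$ satisfies Kalman's condition. So $\zeta$ acts on $\PC_1$ as evaluation at some point $w_*\neq0$.

Let $q=q_j-q_r$ and let $b$ be a column of $B_0$. By Proposition \ref{formula}, the entry of $\Pi_\zeta(i)$ in position $(q,q)$ is zero, since $\PC$ is abelian and $D$-invariant. The entry in position $(q,b)$ is $2q(w_*,(i-A)^{-1}b)$. It is nonzero for some $j$, since the forms $q_j-q_r$ span $\PC_2$. A Hermitian matrix with a zero diagonal entry in a nonzero row is indefinite. Theorem \ref{global} now gives controllability on $G_n/\PC_0$.

Suppose that $J(\gamma)<0$. By density, translation and scaling, we may take $\gamma$ smooth, supported in $[0,\tau]$, and with $|\ddot\gamma|\leq1$. Choose a measurable $u$ on $[0,\tau]$ such that $q_u$ attains the minimum in $J(\gamma)$. For $0\leq\varepsilon\leq1$, run this $u$ three times in succession, with
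\[
v=\tfrac12\varepsilon\ddot\gamma,\qquad v=-\varepsilon\ddot\gamma,\qquad v=\tfrac12\varepsilon\ddot\gamma .
\]
Then keep $v=0$, so that $x=0$, and use $u$ to steer the component in $\PC_2$ to zero. This is possible by Theorem \ref{global}, because that component obeys a linear system on the vector group $\PC_2$, with nilpotent derivation and no modes.

Since $\frac12w_t-w_{t+\tau}+\frac12w_{t+2\tau}=0$, formula \eqref{parts} gives $P^{(1)}=0$. The endpoint is thus the constant $\frac32\varepsilon^2J(\gamma)$. The same construction with a positive definite $q_j$ in place of the minimum gives all small positive constants. Translations by $\PC_0$ commute with \eqref{jet}, so any point of $\PC_0$ can be steered to any other. Together with controllability on $G_n/\PC_0$, this proves controllability on $G_n$.
\end{dem}

We now choose the forms. Fix $k,d\geq1$, and consider the pairs $(f,g)$ of real polynomials of degree at most $d$ in $k$ variables. Using their coefficients, identify these pairs with the vectors $y\in\R^{n-1}$, in such a way that $y_1=f(0)$. Define
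\[
M_0(f,g)=(g,g),\qquad M_j(f,g)=(f,T_jf)\quad(1\leq j\leq k),\qquad M_{k+1}=0,
\]
where $T_j$ increases the $j$-th variable by one. Each $M_j$ is a projection. Fix an integer $\kappa\geq2+\max_j\|M_j\|$.

Let $p$ be a polynomial of degree at most $d$ whose coefficient vector satisfies $|p|\leq1/2$. Put $a_{k+1}=(p,p)$ and $a_j=0$ for $j\leq k$. On $\R^n=\R\times\R^{n-1}$ define, for $0\leq j\leq k+1$,
\[
S(y)=\begin{pmatrix}0&y^{\top}\\ y&0\end{pmatrix},\quad
A_j=\begin{pmatrix}0&0\\0&M_j\end{pmatrix}-\kappa I,\quad
R_j=S(a_j)-A_j-A_j^{\top}.
\]
Each $R_j$ is positive definite. With $c=(1,1,0,\ldots,0)/\sqrt2$, put
\begin{align*}
\theta_j(\gamma,\dot\gamma)&=(\dot\gamma-A_j\gamma)^{\top}R_j^{-1}(\dot\gamma-A_j\gamma),\\
\theta_*(\gamma,\dot\gamma)&=|\dot\gamma+\gamma|^2+2\gamma^{\top}cc^{\top}\dot\gamma .
\end{align*}
Let $q_1,\ldots,q_r$ be the list consisting of the $\theta_j$, of $\theta_*$, and of the forms $\theta_*+\sigma$. Here $\sigma$ runs through a fixed rational basis of $\PC_2$ made of positive definite forms, large enough that each $\theta_*+\sigma$ is positive definite. These last forms do not affect $J$, and they ensure the two hypotheses made on the $q_j$. The numbers $n$ and $r$ depend only on $k$ and $d$.

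\begin{proposition}\label{dioph}
For these forms, $J$ takes a negative value if and only if $p(\nu)>0$ for some $\nu\in\N^k$, where $\N=\{0,1,2,\ldots\}$.
\end{proposition}
\begin{dem}
Let $j=j(t)$ be a measurable switching signal, and let
\begin{equation}\label{switch}
\dot y=(M_j-2\kappa)y+a_j,\qquad y(0)=0 .
\end{equation}
By the choice of $\kappa$, we have $|y|\leq1/4$. The matrix $\Gamma=I+S(y)$ therefore satisfies $\Gamma\geq\frac34I$, and it solves $\dot\Gamma=A_j\Gamma+\Gamma A_j^{\top}+R_j$. For any curve $\gamma$, a direct computation gives
\begin{equation}\label{square}
\theta_j(\gamma,\dot\gamma)-\frac{d}{dt}\big(\gamma^{\top}\Gamma^{-1}\gamma\big)=\delta^{\top}R_j^{-1}\delta,
\qquad \delta=\dot\gamma-A_j\gamma-R_j\Gamma^{-1}\gamma .
\end{equation}
Note also that $c^{\top}\Gamma c=1+y_1$.

Suppose that $p\leq0$ on $\N^k$. Let $\gamma$ be smooth with compact support, which we may assume lies in $(0,\infty)$. Choose measurably an index $j(t)\in\{0,\ldots,k+1,*\}$ that minimizes $\theta_j(\gamma,\dot\gamma)$. Solve \eqref{switch} with $M_*=2\kappa I$ and $a_*=0$, so that $\dot y=0$ when $j=*$. We still have $|y|\leq1/4$.

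The pairs $(f,g)$ with $f,g\leq0$ on $\N^k$ form a closed convex cone which contains every $a_j$ and is invariant under every $M_j$. The Picard iterates for $e^{2\kappa t}y$ stay in this cone. Hence $y_1\leq0$, that is, $c^{\top}\Gamma c\leq1$. It follows that $cc^{\top}\leq\Gamma^{-1}\leq\frac43I$, and so $\|I+cc^{\top}-\Gamma^{-1}\|\leq1$. Thus, almost everywhere on the set where $j=*$,
\[
\theta_*(\gamma,\dot\gamma)-\frac{d}{dt}\big(\gamma^{\top}\Gamma^{-1}\gamma\big)
=|\gamma|^2+|\dot\gamma|^2+2\gamma^{\top}(I+cc^{\top}-\Gamma^{-1})\dot\gamma\geq0 .
\]
Combining this with \eqref{square} and integrating, we get $J(\gamma)\geq0$. By density, $J\geq0$.

Suppose now that $p(\nu)>0$. Since $M_0M_j(f,f)=(T_jf,T_jf)$ for $1\leq j\leq k$, some vector $M_{j_l}\cdots M_{j_1}a_{k+1}$, with all indices at most $k$, has first coordinate $p(\nu)$. In \eqref{switch}, use the index $k+1$ for unit time, which gives a positive multiple of $a_{k+1}$. Then use $j_1,\ldots,j_l$, each for a long time. As $e^{-t}e^{tM_j}\to M_j$ when $t\to\infty$, we obtain $y_1(T)>0$ at the final time $T$. Put $\alpha=c^{\top}\Gamma(T)c>1$. For $t<0$ set $j=0$ and $y=0$, which also solves the equation in \eqref{switch}.

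Let $\dot\pi=-A_j^{\top}\pi$ with $\pi(T)=c$. Define $\gamma=\Gamma\pi$ for $t\leq T$, and $\gamma(t)=e^{T-t}\gamma(T)$ for $t\geq T$. This curve decays exponentially at both ends and lies in $H^1$. For $t<T$ we have $\delta=0$ in \eqref{square}. Therefore
\[
J(\gamma)\leq\int_{-\infty}^T\theta_j\,dt+\int_T^\infty\theta_*\,dt
=c^{\top}\Gamma(T)c-\big(c^{\top}\gamma(T)\big)^2=\alpha-\alpha^2<0 .
\]
\end{dem}

\begin{theorem}\label{undec}
There are a simply connected three-step nilpotent Lie group $G$, a basis of $\fg$ with rational structure constants, and a compact convex polytope $U$ with $0\in\inner U$, such that the following hold for linear systems on $G$ with control range $U$ and nilpotent derivation.
\begin{itemize}
\item[(i)] No algorithm decides controllability from rational data $(D,Y_1,\ldots,Y_m)$. The same is true of the property $e\in\inner\AC$.
\item[(ii)] The real data of the controllable systems do not form a semialgebraic set.
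\end{itemize}
\end{theorem}
\begin{dem}
By the theorem of Davis, Putnam, Robinson and Matiyasevich \cite{Mat}, there is a polynomial $h(l,\nu)$ with integer coefficients such that the set
\[
\Lambda=\{l\in\N\colon h(l,\nu)=0\mbox{ for some }\nu\in\N^k\}
\]
is not recursive. Let $d=2\deg h$, $f_l=1-h(l,\cdot)^2$ and $p_l=f_l/(1+|f_l|^2)$. Then $|p_l|\leq1/2$. For $l\in\N$, the polynomial $p_l$ is positive somewhere on $\N^k$ exactly when $l\in\Lambda$.

Let $\Sigma_l$ be system \eqref{jet} built from $p_l$. The group $G_n$ and the polytope $U$ do not depend on $l$. In the basis formed by the monomials of $\PC$ and the standard basis of $E$, the data of $\Sigma_l$ are rational functions of $l$, with rational coefficients and no real poles. By Propositions \ref{reduction} and \ref{dioph}, $\Sigma_l$ is controllable for $l\in\Lambda$, and $e\notin\inner\AC$ for $l\in\N\setminus\Lambda$. This proves (i).

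If (ii) failed, the real numbers $l$ for which $\Sigma_l$ is controllable would form a finite union of intervals and points. Then $\Lambda$ would be finite or cofinite, hence recursive.
\end{dem}

\end{document}
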